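# Specialized Workers with Bounded Workload in Crowdsourcing: Exact Sample Complexity and Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $d$-type specialization model of crowdsourcing, a worker beats a coin flip only on tasks of her own type, and all types are hidden. Clustering the workers reduces the number of queries per task from order $d^2$ to order $d\log d$, but the known guarantees require every worker to answer more than $d^2$ tasks. We ask what is possible when each worker answers at most $k$ tasks. For every $k$ and every budget $L=o(d^2)$, we prove that the optimal error over all non-adaptive assignments is $\frac12(1-L/L_k)_++o(1)$. Here $L_k=k\log d/I_k$, and $I_k$ is the information carried by one worker's answers. Consequently, majority voting is order-optimal until $k$ reaches $(2p-1)^{-2}d\log\log d$, where $p$ is the matched reliability. The sample complexity then falls through all exponents between $2$ and $1$, and at a larger workload it acquires an explicit leading constant. A layered assignment with successive decoding attains the limit. The converse shows that, under any assignment of this budget, a label can be inferred only by also learning the type of its task.

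## I. Introduction

A crowdsourcing platform recovers binary labels by collecting several noisy answers for each task. Two resources limit this process. One is the *budget*, the number of queries per task. The other is the *workload*, the number of tasks that a worker answers before leaving. Workload matters because a worker's answers are the only evidence of what she knows.

This evidence is scarce when workers are specialists. In the model of Shah and Lee [1], generalized by Kim, Lee and Chung [2], tasks and workers have hidden types in $[d]$. In its basic form, an answer is correct with probability $p>1/2$ when the types match, and is a fair coin otherwise. Majority voting reaches error $\alpha$ with budget $O(d^2\log(1/\alpha))$ and workload one. The algorithms of [1], [2] need a budget of only $O(d\log(d/\alpha))$, but their guarantees require workloads above $d^2$ and $d^4$, respectively. We therefore ask: *how many tasks must a worker answer before her specialty becomes useful, and what is the best budget at each workload?*

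We answer this question for non-adaptive assignments. Put $\epsilon=2p-1$ and $D=\mathrm{KL}(\mathrm{Bern}(p)\,\|\,\mathrm{Bern}(1/2))$. For a fixed target error $\alpha\in(0,1/2)$, our formula gives the following picture as $d\to\infty$.

| Workload | Optimal budget |
|---|---|
| $k\le \epsilon^{-2}d\,(\log\log d+\log\log\log d+O(1))$ | $\Theta(d^2)$ |
| above this range, and $k=o(d\log d)$ | $(1-2\alpha+o(1))\dfrac{2dk\log d}{e^{\epsilon^2k/d}-1}$ |
| $k/(d\log d)\to c\in(0,1/D]$ | $d^{1+\beta(c)+o(1)}$ |
| $k/(d\log d)\to c\in(1/D,\infty]$ | $(1-2\alpha+o(1))\dfrac{d\log d}{D-1/c}$ |

The explicit function $\beta$ decreases from $1$ to $0$ on $[0,1/D]$.

The formula has a simple interpretation. Every decoded task costs $\log d$ nats, the entropy of its type, and each query supplies at most $I_k/k$ nats. The main difficulty is to prove that this cost must be paid. We want only one bit per task, types are identifiable only up to relabeling, and the assignment graph is arbitrary. Our key tool is a lemma showing that the answers to a task look like noise whenever an optimal list decoder fails to find other tasks of its type.

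### A. Related works

*1) Prior works on crowdsourcing systems.* The closest results are those of [1]–[3], which place no limit on the workload. The converse in [2] reveals all types to the estimator. It therefore does not depend on $k$ and cannot exceed $O(d\log(1/\alpha))$. Mandal et al. [4] cluster tasks of two types when every worker answers every task.

Bounded batches were considered by Karger, Oh and Shah [5] in the Dawid–Skene model, where they also showed that adaptivity does not improve the worst-case order of the budget. Khetan and Oh [6] obtained gains from adaptivity when tasks differ in difficulty. Liu, Steyvers and Ihler [7] studied how to divide a batch between control and target questions in a model with real-valued answers. Lahouti and Hassibi [8] derived budget bounds by comparing the entropy of the labels with a channel capacity. In our problem, the relevant entropy is that of the nuisance types.

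*2) Other relevant problems.* Butucea and Ingster [9] found the sharp boundary for detecting one submatrix in a fully observed matrix, and Knight and Chhor [10] obtained non-asymptotic rates for that problem. The last row of the table corresponds to the boundary of [9]; see Remark 2. Our problem has $d$ planted blocks, unknown signs, and an optimization over all observation patterns. The resulting transition is of the all-or-nothing kind studied in [11].

Our assignment uses spatial coupling [12], which is also optimal in group testing [13]. Our converse uses Talagrand's one-sided $L^1$ Poincaré inequality [14]. Its list argument is inspired by the duality between covers and spread measures [15] and by the use of posterior samples in [16].

### B. Organization of the paper

Section II formulates the problem, and Section III states the limits. Section IV describes the assignment and the decoder, which Section V compares with earlier methods. Section VI concludes. The proofs are in Section VII and the appendices.

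### C. Notations

Logarithms are natural, and $x_+=\max(x,0)$. Limits are taken as $d\to\infty$ with $p\in(1/2,1)$ fixed and known, and $k$ and $L$ may depend on $d$. Implicit constants may depend on $p$ and other fixed parameters. Let
$$\psi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$
This function is convex and satisfies $x^2/2\le\psi(x)\le x^2$ and $\psi(\epsilon)=D$.

## II. Model and problem formulation

### A. Observation model

**Definition 1** (Specialization model [1], [2]). There are $m$ tasks with labels $a_i\in\{\pm1\}$ and $n$ workers. The task types $t_i$ and worker types $w_j$ are independent and uniform on $[d]$. An assignment $\mathcal A\subseteq[m]\times[n]$ is fixed in advance. Given the types, the answers $M_{ij}\in\{\pm1\}$, $(i,j)\in\mathcal A$, are independent with means $\epsilon a_i\mathbf 1\{t_i=w_j\}$.

This is the special $(p,q)$ model of [2] with $q=1/2$. For fixed $q>1/2$, majority voting is already order-optimal [2].

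Let $\mathcal A(i)$ be the set of workers assigned to task $i$, and let $B_j$ be the batch of tasks assigned to worker $j$. We call $Y_{ij}=a_iM_{ij}$ the *grade* of an answer. The joint law of the grades and the types does not depend on $\mathbf a$.

### B. Performance metric

An assignment has budget $L$ and workload $k$ if $|\mathcal A|\le Lm$ and $|B_j|\le k$ for all $j$. Define
$$\mathcal R^*(L,k)=\inf_{m,n,\mathcal A}\ \inf_{\hat{\mathbf a}}\ \max_{\mathbf a}\ \frac1m\sum_{i=1}^m\mathbb P\{\hat a_i\ne a_i\},$$
where $\mathcal A$ ranges over these assignments and estimators may be randomized. The sample complexity is $L^*(\alpha,k)=\inf\{L:\mathcal R^*(L,k)\le\alpha\}$.

## III. Information-theoretic limits on the sample complexity

The limits are determined by an experiment with a single worker.

**Definition 2** (Record of a worker). A worker of uniform type $w$ answers $r$ tasks with independent uniform types. Her *record* is the sequence $(t_l,y_l)_{l\le r}$ of task types and grades. Set
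$$\Lambda_s=\prod_{l:\,t_l=s}(1+\epsilon y_l),\qquad Z=\frac1d\sum_{s=1}^d\Lambda_s,\qquad \pi(s)=\frac{\Lambda_s}{dZ},\tag{1}$$
so that $\pi$ is the posterior law of $w$. Define
$$v_r=\mathbb E\,\pi(1)^2,\qquad \iota_r=\mathbb E\,\psi(\epsilon\pi(1)),\qquad I_k=\sum_{r=0}^{k-1}\iota_r,\qquad L_k=\frac{k\log d}{I_k}.$$

Given a record, the next grade on a task of type $s$ has mean $\epsilon\pi(s)$. The chain rule therefore gives
$$I_k=\mathbb E\,\mathrm{KL}\big(P_{y_1,\dots,y_k\mid t_1,\dots,t_k}\,\big\|\,\mathrm{Unif}\{\pm1\}^k\big).\tag{2}$$
For uniform labels, this is the mutual information between a worker's $k$ answers and the labels and types of her tasks.

**Theorem 1** (Achievability). *For every $k\ge1$ and $L=o(d^2)$,*
$$\mathcal R^*(L,k)\le\tfrac12(1-L/L_k)_++o(1).$$

**Theorem 2** (Impossibility). *For every $k\ge1$ and $L=o(d^2)$,*
$$\mathcal R^*(L,k)\ge\tfrac12(1-L/L_k)_+-o(1).$$

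Majority voting gives $L^*(\alpha,k)\le\lceil2\epsilon^{-2}d^2\log(1/\alpha)\rceil$ by Hoeffding's inequality. Hence, for fixed $\alpha\in(0,1/2)$,
$$L^*(\alpha,k)=\begin{cases}(1-2\alpha+o(1))\,L_k&\text{if }L_k=o(d^2),\\ \Theta(d^2)&\text{if }L_k=\Omega(d^2).\end{cases}\tag{3}$$

To evaluate $L_k$, let
$$\varphi(u)=p(1+\epsilon)^u+(1-p)(1-\epsilon)^u-1,\qquad \beta(c)=\max_{0\le u\le1}\{u-c\varphi(u)\}.$$
The function $\varphi$ is convex, with $\varphi(0)=0$, $\varphi'(0)=D$ and $\varphi(1)=\epsilon^2$. Thus $\beta$ is continuous, $\beta(c)<1$ for $c>0$, and $\beta(c)=0$ exactly when $c\ge1/D$.

**Proposition 1** (The three regimes). *The quantity $L_k$ is nonincreasing in $k$. Suppose that $k/(d\log d)\to c$.*

1. *If $c=0$, then $L_k\sim 2dk\log d/(e^{\epsilon^2k/d}-1)$.*
2. *If $c<\infty$, then $L_k=d^{1+\beta(c)+o(1)}$.*
3. *If $1/D<c\le\infty$, then $L_k\sim d\log d/(D-1/c)$.*

The proof is in Appendix A.

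**Remark 1** (When can majority voting be beaten?). By (3), monotonicity and part 1, we have $L^*(\alpha,k)=o(d^2)$ if and only if
$$\epsilon^2k/d-\log\log d-\log\log\log d\to+\infty.$$
In particular, any constant expected number of tasks of a worker's own type leaves majority voting order-optimal.

**Remark 2** (Symmetry between workload and budget). Part 3 can be written as
$$\frac1k+\frac1{L_k}\sim\frac{D}{d\log d}.$$
This is the scan boundary of [9] for a $(k/d)\times(L_k/d)$ block in a $k\times L_k$ matrix, with $D$ in place of the Gaussian divergence. Theorem 2 shows that no other assignment graph improves on it.

## IV. Algorithms and performance analysis

The $(r+1)$-th answer of a worker is worth $\iota_r$ nats once her first $r$ answers have been graded. We arrange the tasks in layers and decode the layers in order. Each answer first helps to decode its own task and then joins the worker's record.

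Replacing $k$ by $\min(k,\lfloor d\log^2d\rfloor)$ changes $L_k$ by a factor $1+o(1)$, so we assume here that $k\le d\log^2d$. Fix $\delta\in(0,1)$ and set
$$G=\lfloor\sqrt d\rfloor,\qquad g=\lfloor k/G\rfloor,\qquad h=\lceil(1+4\delta)L_k/G\rceil,\qquad J=d^6.$$

### A. A layered assignment

**Algorithm 1** (Assignment).

1. Form $J$ layers of $g$ tasks each, and $J+G-1$ groups of $h$ workers each. Join every worker of group $z$ to every task in those of the layers $z-G+1,\dots,z$ that exist.
2. Replace this graph by a finite cover of girth greater than $4J+4$. Vertices inherit their layers and groups. Call the result the *main graph*, and call the tasks in layers $1,\dots,G-1$ *pilots*.
3. Add $d^2$ *anchor* tasks. Give each of the following batches to $d^3$ new workers: every single anchor, every pair of anchors, and every pair of a pilot and an anchor.

The cover in Step 2 exists because free groups are residually finite; see also [17].

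### B. Successive inference

**Algorithm 2** (Decoder). Ties are broken uniformly at random.

1. Label the anchors by majority voting on their single-task batches. Declare two anchors to have the same type if the average product of their paired answers exceeds $\epsilon^2/(2d)$ in absolute value. Choose one representative from each class, and number the representatives $1,\dots,d$. If this fails, guess all labels.
2. For each pilot $i$, let $c_i(s)$ be the average product of its paired answers with representative $s$, multiplied by that representative's estimated label. All messages $(\hat a_{i\to j},\hat t_{i\to j})$ from $i$ equal the pair $(a,s)$ that maximizes $a\,c_i(s)$.
3. Process the other layers of the main graph in increasing order. For an edge $(i,j)$, compute $\hat\pi_{j\to i}$ by applying (1) to the estimated record
$$\big(\hat t_{l\to j},\ \hat a_{l\to j}M_{lj}\big),\qquad l\in B_j\text{ in a layer before that of }i.$$
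Then set
$$(\hat a_{i\to j},\hat t_{i\to j})=\arg\max_{(a,s)}\prod_{j'\in\mathcal A(i)\setminus\{j\}}\big(1+\epsilon aM_{ij'}\hat\pi_{j'\to i}(s)\big).\tag{4}$$
4. For each task $i$ of the main graph, output $\hat a_{i\to j}$ for one fixed neighbor $j$.

**Theorem 3** (Statistical analysis of Algorithms 1 and 2). *Suppose that $L_k\le d^2$. There is $\gamma=\gamma(p,\delta)>0$ such that, for large $d$, Algorithm 1 has workload $k$ and budget $(1+5\delta)L_k$, and Algorithm 2 satisfies $\mathbb P\{\hat a_i\ne a_i\}\le2d^{-\gamma}$ for every $\mathbf a$ and $i$. The decoder uses $\mathrm{poly}(d)$ operations per task.*

## V. Comparison with the existing baseline algorithms

The subset-selection algorithm [1] has a guaranteed budget of $16\epsilon^{-2}d\log(6d/\alpha)$ at a workload of order at least $d^2\log d$. The clustering guarantee in [2, Lemma 1] requires a workload of order at least $d^4\log^2n$ in this model. Theorem 3 achieves vanishing error with budget and workload both $(2+o(1))d\log d/D$. Our construction does, however, use many more tasks than these algorithms.

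Theorem 2 also strengthens the known converse for unlimited workload. At fixed $\alpha$, the oracle of [2] needs $O(d)$ queries per task, whereas every non-adaptive scheme needs $(1-2\alpha-o(1))d\log d/D$. For the minimax risk over fixed assignments, the extra logarithm is therefore unavoidable.

The algorithms of [1], [2] choose their second round of queries after seeing the first, so Theorem 2 does not apply to them. The restriction to non-adaptive assignments cannot be removed.

**Proposition 2** (Two rounds). *Let $n_0=\lceil80\epsilon^{-2}\log d\rceil$ and $2n_0\le k\le2dn_0$. For sufficiently many tasks, a two-round scheme with workload $k$ achieves error $o(1)$ with budget $O(d^2\log^2d/k)$.*

The proof is in Appendix C. At $k=d$, one round needs $\Theta(d^2)$ queries per task, while two rounds need $O(d\log^2d)$. This polynomial gain contrasts with [5], and it occurs although all task types are equally difficult.

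## VI. Conclusion

We determined the optimal non-adaptive error of the specialization model at every workload and every budget $o(d^2)$. It depends on the workload only through the information $I_k$ carried by one worker.

Some questions remain open. The converse holds for every $m$, but our construction takes $m$ very large as a function of $d$, and the smallest sufficient $m$ is unknown. When the optimal budget is $\Theta(d^2)$, we have not identified its leading constant. General reliability matrices are also not covered.

## VII. Proofs of theoretical results

For a record of length $r$, let $\mathbb P_0$ be the law under which the grades are fair coins. Let $\mathbb P_s=\Lambda_s\mathbb P_0$ be the law given $w=s$. Put $\theta=e^{-12}$. The next lemma is proved in Appendix A.

**Lemma 1** (Single-worker estimates).

(a) *The sequences $v_r$ and $\iota_r$ are nondecreasing. Moreover,*
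$$d^{-2}\le v_r\le d^{-1},\qquad \tfrac12\epsilon^2v_r\le\iota_r\le\min(\epsilon^2v_r,\,D/d),\qquad I_k\ge kD/d-\log d.$$

(b) *We have $\mathbb P_0\{Z<1/4\}\le36\,dv_r$. If $r\le\theta d\log d$ and $d$ is large, this probability is also at most $d^{-3}$.*

(c) *For every sequence $k$, we have $L_kv_k\le d^{o(1)}$.*

A binomial variable of mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. With $\bar n=\lceil\log^3d\rceil$, it follows that for large $d$,
$$\mathbb P\{\mathrm{Bin}(r,1/d)\ge\bar n\}\le d^{-10}\qquad\text{whenever }r\le d\log^2d.\tag{5}$$

### A. Proof of Theorem 2

We lower-bound the minimax risk by the risk under independent uniform labels. We may assume that $L\le L_k$. All estimates below are uniform over $m$, $n$ and $\mathcal A$.

Write $\mathbb E_U$ for the uniform average over a cube, and $y^j$ for $y$ with coordinate $j$ flipped. The following inequality goes back to Talagrand [14], and Appendix B recalls a proof.

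**Lemma 2.** *Every real function $f$ on a cube satisfies*
$$\mathbb E_U|f-\mathbb E_Uf|\le2\,\mathbb E_U\Big(\sum_j\big(f(y^j)-f(y)\big)_+^2\Big)^{1/2}.$$

*1) Reduction to list decoding.* Let the observation $\mathcal O$ be either $\mathbf Y$ or $(\mathbf Y,\mathbf w)$. For each task $i$, fix a family of *claims*, which are events determined by $\mathbf t$. A *list* is a set of at most $N$ claims, and it *fails* if none of them holds. As a function of $\mathcal O$, choose a list with the smallest conditional probability of failure. Let $\mathcal F_i$ be its failure event, and put
$$q_{ij}=\mathbb P\{w_j=t_i,\ \mathcal F_i\mid\mathcal O\}.$$

**Lemma 3** (Failure of the optimal list).

(a) *Every claim $C$ satisfies $\mathbb P\{C\cap\mathcal F_i\mid\mathcal O\}\le1/N$.*

(b) *Every estimator based on $\mathbf M$ satisfies*
$$\mathbb P\{\hat a_i\ne a_i\}\ge\frac12\mathbb P\{\mathcal F_i\}-\frac{2\epsilon}{1-\epsilon}\Big(\sum_{j\in\mathcal A(i)}\mathbb E\,q_{ij}^2\Big)^{1/2}.$$

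*Proof.* (a) Condition on $\mathcal O$. If the optimal list has fewer than $N$ members, adding $C$ cannot help, so the probability is zero. Otherwise, some member is the only true member with probability at most $1/N$. Replacing it by $C$ increases the failure probability by at most $1/N-\mathbb P\{C\cap\mathcal F_i\mid\mathcal O\}$. This quantity is nonnegative by optimality.

(b) Let $\mathcal S$ be $\mathcal O$ with row $i$ of $\mathbf Y$ removed. Let $\langle\cdot\rangle$ denote the expectation over $\xi=(\mathbf t,\mathbf w)$ given $\mathcal S$. Given $(\xi,\mathcal S)$, row $i$ has density
$$\ell_\xi(y)=\prod_{j\in\mathcal A(i):\,w_j=t_i}(1+\epsilon y_j)$$
with respect to the uniform law. Define
$$\ell(y)=\langle\ell_\xi(y)\rangle,\qquad f(y)=\min_{\text{lists}}\big\langle\ell_\xi(y)\mathbf 1\{\text{the list fails}\}\big\rangle.$$
Then $f\le\ell$ and $\mathbb E_Uf=\mathbb P\{\mathcal F_i\mid\mathcal S\}$.

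Give the estimator $\mathcal S$ and all labels other than $a_i$. The answers to task $i$ then have density $\ell(a_iy)$. Its conditional error is therefore at least
$$\tfrac12\mathbb E_U\min\{\ell(y),\ell(-y)\}\ge\tfrac12\mathbb E_U\min\{f(y),f(-y)\}\ge\tfrac12\big(\mathbb E_Uf-\mathbb E_U|f-\mathbb E_Uf|\big).\tag{6}$$

The list that is optimal at $y$ is also admissible at $y^j$. Moreover,
$$\ell_\xi(y^j)-\ell_\xi(y)\le\frac{2\epsilon}{1-\epsilon}\,\ell_\xi(y)\mathbf 1\{w_j=t_i\}.$$
Hence
$$\big(f(y^j)-f(y)\big)_+\le\frac{2\epsilon}{1-\epsilon}\,\ell(y)\,q_{ij}(\mathcal S,y).$$
Since $\ell$ is the conditional density of the row, Lemma 2 gives
$$\mathbb E_U|f-\mathbb E_Uf|\le\frac{4\epsilon}{1-\epsilon}\,\mathbb E\Big[\Big(\sum_jq_{ij}^2\Big)^{1/2}\,\Big|\,\mathcal S\Big].$$
Substitute this into (6), average over $\mathcal S$, and apply Jensen's inequality. ∎

Fix $\delta\in(0,1)$ and an integer $R\ge1$. Let $N=\lceil d^\delta\rceil$ and $F=m^{-1}\sum_i\mathbb P\{\mathcal F_i\}$. We will choose the claims so that
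$$1-F\le(1+1/R)(L/L_k+\delta)+o(1)\tag{7}$$
and
$$\frac1m\sum_{(i,j)\in\mathcal A}\mathbb E\,q_{ij}^2=o(1).\tag{8}$$
Averaging Lemma 3(b) over $i$ and using (8) shows that the risk is at least $F/2-o(1)$. The theorem then follows from (7) by letting $\delta\to0$ and $R\to\infty$.

*2) Large workloads.* Suppose that $k>d\log^2d$, so that $L_k\sim d\log d/D$. Take $\mathcal O=(\mathbf Y,\mathbf w)$ and the claims $\{t_i=s\}$, $s\in[d]$.

Since $w_j$ is observed, Lemma 3(a) gives $q_{ij}\le1/N$. Also $\mathbb Eq_{ij}\le1/d$. The left side of (8) is thus at most $L/(dN)=o(1)$.

Describe each $t_i$ by its position in its list, or by a failure symbol followed by $t_i$ itself. This shows that
$$H(\mathbf t\mid\mathcal O)\le m\log(N+1)+mF\log d.$$
On the other hand, $I(\mathbf t;\mathcal O)=I(\mathbf t;\mathbf Y\mid\mathbf w)\le|\mathcal A|D/d$. These two bounds imply (7).

For the rest of the proof, suppose that $k\le d\log^2d$. Take $\mathcal O=\mathbf Y$, and let the claims for task $i$ be
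$$C_U=\{t_l=t_i\text{ for all }l\in U\},\qquad U\subseteq[m]\setminus\{i\},\quad|U|=R.$$

*3) Proof of (7).* For each $i$, reveal the position of the first true claim in its list, or reveal that the list fails. If that claim is $C_U$, join $i$ to every member of $U$.

Types are constant on the components of the resulting graph. Every task with a successful list lies in a component of size at least $R+1$. The expected number of components is therefore at most $m-\frac R{R+1}m(1-F)$, and so
$$H(\mathbf t\mid\mathbf Y)\le m\log(N+1)+m\Big(1-\frac R{R+1}(1-F)\Big)\log d.$$

The columns of $\mathbf Y$ are independent given $\mathbf t$, and $I_b/b$ is nondecreasing in $b$. By (2),
$$I(\mathbf t;\mathbf Y)\le\mathbb E\,\mathrm{KL}(P_{\mathbf Y\mid\mathbf t}\,\|\,\mathrm{Unif})=\sum_jI_{|B_j|}\le\frac{mLI_k}k=\frac{mL\log d}{L_k}.$$
Since $H(\mathbf t)=m\log d$, we obtain (7).

*4) Proof of (8).* Draw $(\mathbf t',\mathbf w')$ from the posterior given $\mathbf Y$, conditionally independently of $(\mathbf t,\mathbf w)$. For $(i,j)\in\mathcal A$, let
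$$\mathcal E_{ij}=\{w_j=t_i,\ w'_j=t'_i\}\cap\mathcal F_i,$$
where $\mathcal F_i$ refers to $\mathbf t$. Then $\mathbb Eq_{ij}^2\le\mathbb P\{\mathcal E_{ij}\}$. Put
$$T=\{l\in B_j:t_l=t_i\},\qquad T'=\{l\in B_j:t'_l=t'_i\}.$$
By (5), the event $\max(|T|,|T'|)>\bar n$ contributes at most $2Ld^{-10}$ to (8). We split the rest of $\mathcal E_{ij}$ according to the overlap $|T\cap T'|$.

**Large overlap.** Let
$$\mathcal G=\mathcal F_i\cap\{|T\cap T'|>R,\ |T'|\le\bar n\}.$$
On $\mathcal G$, some claim $C_U$ with $U\subseteq T'\setminus\{i\}$ holds for $\mathbf t$. Lemma 3(a) and a union bound give
$$\mathbb P\{\mathcal G\mid\mathbf Y,\mathbf t'\}\le\bar n^R/N.$$

Let $V=\mathbb P\{w_j=t_i\mid\mathbf Y,\mathbf t\}$, and define $V'$ likewise from $\mathbf t'$. Let $\pi$ be computed from the record of $j$ on $B_j\setminus\{i\}$. Then
$$V=\frac{\pi(t_i)(1+\epsilon Y_{ij})}{1+\epsilon Y_{ij}\pi(t_i)}\le2\pi(t_i),$$
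so $\mathbb EV^2=\mathbb EV'^2\le4v_k$. By the Cauchy–Schwarz inequality,
$$\mathbb P\{\mathcal E_{ij}\cap\mathcal G\}=\mathbb E[VV'\mathbf 1_{\mathcal G}]\le\big(\mathbb EV^2\big)^{1/2}\big(\mathbb E[V'^2\mathbf 1_{\mathcal G}]\big)^{1/2}\le4v_k(\bar n^R/N)^{1/2}.$$
By Lemma 1(c), the total contribution to (8) is at most $d^{-\delta/2+o(1)}$.

**Small overlap.** Condition on all columns except column $j$, and let $\nu$ be the resulting law of $\mathbf t$. Under this conditioning, $w_j$ is uniform and independent of $\mathbf t$.

For a column $y\in\{\pm1\}^{B_j}$, write $\Lambda_s^{\mathbf t}(y)$ and $Z^{\mathbf t}(y)$ for the quantities in (1). The column has density $Z_j(y)=\sum_{\mathbf t}\nu(\mathbf t)Z^{\mathbf t}(y)$. The joint conditional mass of $(y,\mathbf t,w_j,\mathbf t',w'_j)$ is
$$2^{-|B_j|}\,\nu(\mathbf t)\nu(\mathbf t')\,\frac{\Lambda^{\mathbf t}_{w_j}(y)\,\Lambda^{\mathbf t'}_{w'_j}(y)}{d^2Z_j(y)}.$$
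We have $\mathbb E_U[\Lambda^{\mathbf t}_{t_i}\Lambda^{\mathbf t'}_{t'_i}]=(1+\epsilon^2)^{|T\cap T'|}$. Hence, for every $\zeta\in(0,1/8]$,
$$\mathbb P\{\mathcal E_{ij},\ |T\cap T'|\le R,\ Z_j\ge\zeta\}\le\frac{2^R}{\zeta d^2}.\tag{9}$$

If $Z_j(y)<\zeta$, Markov's inequality gives $\nu\{\mathbf t:Z^{\mathbf t}(y)<1/4\}\ge1/2$. Averaging over the other columns turns $\nu$ into the prior. Therefore
$$\mathbb P\{Z_j<\zeta\}=\mathbb E\,\mathbb E_U\big[Z_j\mathbf 1\{Z_j<\zeta\}\big]\le2\zeta\,\mathbb P_0\{Z<1/4\},\tag{10}$$
where the last record has length $|B_j|$. We choose $\zeta$ according to the batch size.

- If $|B_j|\le\theta d\log d$, take $\zeta=1/8$. By Lemma 1(b), both (9) and (10) are $O(d^{-2})$. These workers contribute $O(L/d^2)=o(1)$ to (8).

- If $|B_j|>\theta d\log d$, then $k>\theta d\log d$. Since $\beta(\theta)<1$, Proposition 1 gives $L\le L_k\le d^{2-2\sigma}$ for a constant $\sigma>0$. Take $\zeta=d^{-\sigma}$. The terms (9) contribute $O(d^{-\sigma})$.

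  For fixed $j$, at most $\bar n$ indices $i\in B_j$ can satisfy both $w_j=t_i$ and $|T|\le\bar n$. By (10) and Lemma 1(b), for large $d$,
$$\sum_{i\in B_j}\mathbb P\{\mathcal E_{ij},\ |T|\le\bar n,\ Z_j<\zeta\}\le72\bar n\zeta dv_k\le72\bar n\zeta v_k|B_j|.$$
  These terms contribute at most $72\bar n\zeta Lv_k\le d^{-\sigma+o(1)}$.

This proves (8) and completes the proof of Theorem 2. ∎

### B. Proof of Theorem 3

*1) Workload and budget.* Proposition 1 and $L_k\le d^2$ imply $k\ge d$ for large $d$. Every batch has size at most $gG\le k$. Since $L_k\ge d\log d/D$, every task has $hG=(1+4\delta+o(1))L_k$ neighbors in the main graph.

Each pilot costs $2d^5$ further queries, and pilots form a fraction less than $G/J$ of the tasks. The batches consisting only of anchors cost $O(d^7)$ queries in total, while $m\ge gJ=\Omega(d^{13/2})$. Both overheads are $o(L_k)$ per task. The running time follows because all degrees in the main graph are polynomial in $d$.

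By monotonicity of $\iota_r$,
$$I_{(G-1)g}\le g\sum_{b=0}^{G-1}\iota_{bg}\le I_k.$$
Lemma 1(a),(c) gives $I_k-I_{(G-1)g}\le(g+G)\iota_k\le d^{-1/2+o(1)}I_k$. Since $gG\sim k$, we obtain
$$h\sum_{b=0}^{G-1}\iota_{bg}=(1+4\delta+o(1))\log d.\tag{11}$$

*2) Anchors and pilots.* Given the task types, one answer has mean $\epsilon a_i/d$. The product of one worker's answers to two tasks $i,l$ has mean $\epsilon^2a_ia_l\mathbf 1\{t_i=t_l\}/d$. By Hoeffding's inequality, an average of $d^3$ such observations is within $\epsilon^2/(3d)$ of its mean except with probability $e^{-\Omega(d)}$. All types occur among the anchors except with probability $de^{-d}$.

Thus Step 1 of Algorithm 2 succeeds with probability $1-e^{-\Omega(d)}$. Condition on a successful outcome, and rename the types so that representative $s$ has type $s$. The types of the remaining tasks and workers are still independent and uniform. The pilot estimates are independent, and each is wrong with probability $e^{-\Omega(d)}$.

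*3) Estimated records.* We prove by induction over layers that every message differs from $(a_i,t_i)$ with probability at most $\eta=d^{-\gamma}$, where $\gamma$ is chosen below.

By construction, the law of $(t_i,\hat t_{i\to j},\hat a_{i\to j})$ is invariant under applying one permutation of $[d]$ to both types. By the girth condition, every message is computed on a tree. Hence the messages entering a worker are independent, and they do not depend on her type or her answer noise.

Fix a non-pilot task $i$. For each $b\in\{0,\dots,G-1\}$, it has $h$ workers whose estimated records have length $bg$. Given $t_i$, the triples consisting of the estimated record of $j$, the type $w_j$ and the grade $Y_{ij}$ are independent over $j\in\mathcal A(i)$.

Given $w_j=w$, the entries of the estimated record are independent, and each estimated type is uniform. An entry with estimated type $s$ has mean estimated grade
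$$\epsilon\,\mathbb E\big[\hat a_{l\to j}a_l\mathbf 1\{t_l=w\}\mid\hat t_{l\to j}=s\big].$$
By symmetry and the induction hypothesis, this is within $2\eta$ of $\epsilon$ if $s=w$. Otherwise it is within $\eta/(d-1)$ of zero.

Consider a record with at most $\bar n$ entries of type $w$. Its likelihood ratio between the estimated law and the law of Definition 2 is
$$\exp\{O(\eta\bar n+\eta k/d)\}=1+o(1).$$
By (5), every uniformly bounded nonnegative function $\Phi$ of the record and $w_j$ therefore satisfies
$$\mathbb E_{\rm estimated}\Phi=(1+o(1))\,\mathbb E_{\rm exact}\Phi+O(d^{-10}),\tag{12}$$
uniformly over all layers.

*4) The correct hypothesis.* Write $\hat\pi=\hat\pi_{j\to i}(t_i)$ and $X_j=\log(1+\epsilon Y_{ij}\hat\pi)$. Given $t_i$, the record and $w_j$, the mean of $X_j$ is
$$\tfrac12\log(1-\epsilon^2\hat\pi^2)+\epsilon\,\mathbf 1\{w_j=t_i\}\operatorname{artanh}(\epsilon\hat\pi).$$
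For an exact record of length $r$, this expression has expectation $\iota_r$. Each of its two terms has constant sign and expectation $O(v_r)=O(\iota_r)$ in absolute value. Applying (12) to each term, and to $\hat\pi^2$, gives
$$\mathbb EX_j=(1+o(1))\iota_r,\qquad\mathbb EX_j^2=O(\iota_r),\qquad|X_j|=O(1).$$

The logarithm of the product in (4) at $(a_i,t_i)$ is the sum of these variables with one omitted. By (11), it has mean $(1+4\delta+o(1))\log d$ and variance $O(\log d)$. By Bernstein's inequality, the product exceeds $d^{1+2\delta}$ except with probability $d^{-c_0\delta^2}$, where $c_0>0$ depends only on $p$.

*5) The other hypotheses.* At $(a,s)$, the factor of worker $j$ in (4) has conditional mean
$$1+\epsilon^2aa_i\,\mathbb E\big[\hat\pi_{j\to i}(s)\mathbf 1\{w_j=t_i\}\mid t_i\big].$$
This is at most $1$ at $(-a_i,t_i)$. For $s\ne t_i$, it is at most $1+1/(d(d-1))$ by symmetry.

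There are $O(d^2)$ independent factors, so every incorrect product has mean $O(1)$. By Markov's inequality and a union bound, some incorrect product reaches $d^{1+2\delta}$ with probability $O(d^{-2\delta})$.

The message is therefore wrong with probability at most $d^{-c_0\delta^2}+O(d^{-2\delta})$. This is at most $\eta$ for $\gamma=\min(c_0\delta^2/2,\delta)$ and large $d$, which closes the induction. Adding the failure probability of the anchors proves the theorem. ∎

### C. Proof of Theorem 1

If $L_k>d^2$, then $L/L_k=o(1)$, and random guessing suffices. Otherwise, take many disjoint copies of the scheme of Theorem 3. Add unqueried tasks until the budget is at most $L$, and guess their labels at random. The resulting risk is at most
$$\frac12\Big(1-\frac L{(1+5\delta)L_k}\Big)_++o(1).$$
Let $\delta\to0$. ∎

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Lemma 1(a).* The posterior $\pi(1)$ is a martingale in $r$. It is a conditional expectation of $\mathbf 1\{w=1\}$, which has mean $1/d$. Jensen's inequality and the bounds on $\psi$ give the assertions about $v_r$ and $\iota_r$. In particular, $L_k$ is nonincreasing.

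Conditioning also on $w$ in (2) gives the divergence $kD/d$. Hence
$$kD/d=I_k+I(w;y_1,\dots,y_k\mid t_1,\dots,t_k)\le I_k+\log d.$$

*Lemma 1(b).* Let $\rho=\mathbb E_1\min(1,\Lambda_1/d)$, and note that $dv_r=\mathbb E_1\pi(1)$. Under $\mathbb P_1$, given the task types and $\Lambda_1$, every other $\Lambda_s$ has mean one. Jensen's inequality gives
$$dv_r\ge\mathbb E_1\frac{\Lambda_1}{\Lambda_1+d}\ge\frac\rho2.\tag{13}$$

Let $\tilde Z=d^{-1}\sum_s\min(\Lambda_s,d)\le Z$. Under $\mathbb P_0$, its summands are independent given the task types. Its conditional mean $\mu$ is at most $1$, and
$$\mathbb E_0(1-\mu)=\mathbb E_0(\Lambda_1-d)_+\le\rho.$$
Its expected conditional variance is at most $d^{-1}\mathbb E_0\min(\Lambda_1,d)^2\le\rho$. The inequalities of Markov and Chebyshev yield
$$\mathbb P_0\{Z<1/4\}\le\mathbb P_0\{\mu<1/2\}+\mathbb P_0\{|\tilde Z-\mu|>1/4\}\le18\rho.\tag{14}$$
Together with (13), this proves the first assertion.

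Now let $r\le\theta d\log d$. By the binomial tail bound, every type occurs at most $\frac12\log d$ times except with probability $d^{-4}$. In that case $\Lambda_s\le d^{0.35}$ for all $s$. Hoeffding's inequality, conditional on the types, shows that
$$\max_s\Lambda_s\le d^{0.35}\quad\text{and}\quad|Z-1|\le d^{-0.1}\tag{15}$$
hold with $\mathbb P_0$-probability at least $1-d^{-3}$. This proves the second assertion. The same bound holds under each $\mathbb P_s$, by setting aside the single summand $\Lambda_s/d\le d^{-0.65}$.

*Proposition 1, part 1.* Independence of the entries gives, for every real $u$,
$$\mathbb E_1\Lambda_1^u=(1+\varphi(u)/d)^r.\tag{16}$$
For $r\le k=o(d\log d)$, we obtain $\mathbb E_1\Lambda_1\sim e^{\epsilon^2r/d}$ and $\mathbb E_1\Lambda_1^2=d^{o(1)}$. By the Cauchy–Schwarz inequality, the complement of (15) contributes $o(1)$ to $\mathbb E_1\Lambda_1$.

On (15), we have $\pi(1)\sim\Lambda_1/d=o(1)$. Thus, uniformly in $r\le k$,
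$$v_r\sim d^{-2}e^{\epsilon^2r/d},\qquad\iota_r\sim\epsilon^2v_r/2.$$
Summing over $r<k$ gives $I_k\sim(e^{\epsilon^2k/d}-1)/(2d)$.

*Proposition 1, part 2.* By symmetry, $dv_r=\mathbb E_0[d^{-1}\sum_s\Lambda_s\pi(s)]$. If $Z\ge1/4$, then $\pi(s)\le4\min(1,\Lambda_s/d)$. Otherwise the integrand is at most $1/4$. With (13) and (14), this gives
$$\rho/2\le dv_r\le9\rho.$$

Suppose that $r/(d\log d)\to c<\infty$. By (16), $\log\mathbb E_1\Lambda_1^u/\log d\to c\varphi(u)$, and this limit is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [18, Theorem 2.3.6], $\log\Lambda_1/\log d$ satisfies a large deviation principle at speed $\log d$. Its rate function is the convex conjugate $(c\varphi)^*$.

Apply Varadhan's lemma [18, Theorem 4.3.1] to $x\mapsto\min(0,x-1)$, which is continuous and bounded above. Together with the minimax theorem, it gives
$$\frac{\log\rho}{\log d}\to\sup_x\min_{0\le u\le1}\{u(x-1)-(c\varphi)^*(x)\}=\min_{0\le u\le1}\{c\varphi(u)-u\}=-\beta(c).$$
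Consequently,
$$v_r=d^{-1-\beta(c)+o(1)}.\tag{17}$$
For fixed $\tau\in(0,1)$, monotonicity gives $\tau\,\iota_{\lfloor(1-\tau)k\rfloor}\le I_k/k\le\iota_k$. Apply (17), and let $\tau\to0$ using the continuity of $\beta$.

*Proposition 1, part 3.* Fix $c'<1/D$. Since $\beta(c')>0$, (17) gives $\iota_r=o(1/d)$ for all $r\le c'd\log d$. Bounding the other terms by $D/d$ yields
$$I_k\le kD/d-(c'D-o(1))\log d.$$
Let $c'\uparrow1/D$. With Lemma 1(a), we obtain $I_k=kD/d-(1+o(1))\log d$, which is the assertion.

*Lemma 1(c).* It suffices to consider subsequences on which $k/(d\log d)\to c\in[0,\infty]$. For $c<\infty$, combine part 2 with (17). For $c=\infty$, combine part 3 with $v_k\le1/d$. ∎

## Appendix B. Proof of Lemma 2

This is the standard semigroup argument. Put $\chi=\operatorname{sign}(f-\mathbb E_Uf)$, and extend $f$ and $\chi$ multilinearly. Expanding both in monomials gives
$$\mathbb E_U|f-\mathbb E_Uf|=\operatorname{Cov}_U(f,\chi)=\int_0^1\sum_j\mathbb E_U\big[\partial_jf(y)\,(\partial_j\chi)(\tau y)\big]\,d\tau.$$

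Under the product law with mean $\tau y$, the standardized coordinates are orthonormal. Their inner products with $\chi$ are $\sqrt{1-\tau^2}\,(\partial_j\chi)(\tau y)$. Bessel's inequality gives
$$\sum_j(\partial_j\chi)(\tau y)^2\le\frac1{1-\tau^2}.$$

Neither $\partial_jf$ nor $\partial_j\chi$ depends on coordinate $j$, and $|\partial_jf|$ is the average of $(f(y^j)-f(y))_+$ over that coordinate. The $j$-th term of the integrand is therefore at most
$$\mathbb E_U\big[(f(y^j)-f(y))_+\,|(\partial_j\chi)(\tau y)|\big].$$
Apply the Cauchy–Schwarz inequality in $j$, and use $\int_0^1(1-\tau^2)^{-1/2}d\tau<2$. ∎

## Appendix C. Proof of Proposition 2

In the first round, recover $d^2$ anchors as in Section VII-B. With probability $1-o(1)$, the result is correct and contains at least $n_0$ anchors of each type. The cost of this round is negligible for large $m$.

Split $[d]$ into $\lceil d/b\rceil$ sets of size at most $b=\lfloor k/(2n_0)\rfloor$. Split the remaining tasks into blocks of size $\lfloor k/2\rfloor$. For each block and each set of types, hire $2dn_0$ workers. Each answers the block and $n_0$ anchors of every type in the set. The workload is at most $k$, and the budget is $O(d^2n_0/b)=O(d^2\log^2d/k)$.

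Certify a worker for a tested type if her average grade on its anchors exceeds $\epsilon/2$. An average of $n_0$ independent grades deviates from its mean by $\epsilon/2$ or more with probability at most $2e^{-n_0\epsilon^2/8}\le2d^{-10}$. For a fixed block, all $2d^2n_0$ certification decisions are therefore correct with probability $1-o(1)$. By a Chernoff bound, each type is held by at least $n_0$ of the workers tested for it, except with total probability $de^{-n_0/4}$.

For each task, average the answers of $n_0$ certified workers of each type. Output the sign of the average with the largest absolute value. The matched average has mean $\epsilon a_i$, and the others have mean zero. The same deviation bound and a union bound over the $d$ types show that the error is $o(1)$. ∎
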